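# STATIC ROW PIVOTING WITH POLYNOMIAL GROWTH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hungarian scaling supplies a row permutation that is widely used in place of pivoting in sparse Gaussian elimination, but it can leave an exponentially large growth factor. Every nonsingular matrix is known to have a row permutation with polynomial growth. We show how to compute one. For any nonsingular $n\times n$ matrix and any prescribed column order, a randomized algorithm finds a row permutation with growth factor at most $\sqrt2\,n^{5/2}$, and with polynomially bounded multipliers, in $O(n^3)$ expected operations of exact arithmetic. Since no columns are interchanged, each triangular factor has no more nonzeros than the symbolic Cholesky factor of $A^TA$. If the columns are ordered by a binary assembly tree of height $O(\log n)$, polynomial growth is obtained at an expected cost proportional to the sum of the cubes of the front sizes. For bounded stencils on square grids this cost is $O(n^{3/2})$, and the factors have $O(n\log n)$ nonzeros. The main tool is an explicit procedure that enlarges a volume sample of a subspace to an exact volume sample of any larger subspace.

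**Key words.** Gaussian elimination, growth factor, static pivoting, Hungarian scaling, sparse matrices, volume sampling, monotone coupling

**AMS subject classifications.** 65F05, 65F50, 15A23, 68W20

## 1. Introduction

Static pivoting for a nonsingular matrix $A\in\mathbb C^{n\times n}$ consists of choosing a permutation matrix $P$ in advance and then computing

$$PA=LU \tag{1.1}$$

by Gaussian elimination without interchanges. The growth factor $\rho$ is the largest modulus of an entry of $PA$ or of any of its successive Schur complements, divided by $\max_{i,j}|a_{ij}|$. The standard backward error bound is proportional to $|L||U|$ [9, Chap. 9], so we want both $\rho$ and $L$ to be of moderate size. When $A$ is sparse its column order has been chosen to limit fill-in, and we do not want to disturb it.

Olschowka and Neumaier [14] take $P$ to be an optimal assignment and combine it with a Hungarian scaling. Duff and Koster [5] implement this idea for sparse matrices, and Li and Demmel [12] base a distributed solver on it. Hook, Pestana, Tisseur, and Hogg [11] use max-balancing to select the most diagonally dominant Hungarian scaling. Their experiments show a reduced need for row interchanges, but they point out that this preprocessing comes with no guarantee. Indeed, growth can remain exponential; see Example 2.1.

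The classical dynamic strategies do not guarantee polynomial growth either. Wilkinson [17] bounds the growth by $2^{n-1}$ for partial pivoting and by $n^{O(\log n)}$ for complete pivoting. Shah and Urschel [15] show that the worst case of complete and rook pivoting is quasi-polynomial, that partial pivoting can have exponential growth on sparse matrices, and that randomized partial pivoting is also unstable. They further prove that a row permutation with polynomial growth always exists, and that finding the best row permutation is NP-hard. To our knowledge, no polynomial-time method for finding a row permutation with polynomial growth has been given. We therefore ask two questions. Can such a permutation be found in the time of a dense factorization? And for a sparse matrix, can it be found in the time of a sparse one?

Our approach uses volume sampling, which we introduce in section 2. The Hungarian algorithm, applied one column at a time, produces nested sets of rows, the $k$th of which carries an optimal assignment of the first $k$ columns. Assignments ignore cancellation, so we would like to replace their weights by determinants. Row sets of maximal determinant need not be nested. Suppose instead that the $k$th set is random, with probability proportional to the squared determinant. For a single $k$, such a set is known to give a well-conditioned interpolation problem [1, 3, 4]. Lyons [13], building on Feder and Mihail [6], proves that these distributions increase stochastically with $k$. By Strassen's theorem [16], the random sets can then be nested. That argument obtains the nesting from a flow in an exponentially large network.

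In section 3 we construct the nesting explicitly (Theorem 3.3). From the argument of Feder and Mihail we take the ideas of conditioning two distributions on a common coordinate and of exploiting the fixed size of the samples. The new ingredient is a random choice of coordinate that preserves both distributions exactly. This gives a pivoting rule that sees one column at a time, costs $O(n^4)$ operations, and satisfies $\mathbb E\rho^2\le n^4$. Theorem 3.9, our main result, reduces the cost to $O(n^3)$ with $\mathbb E\rho^2\le n^5$. Some power of $n$ is necessary, since certain matrices have $\rho\ge n/2$ under every pivot order [10].

In section 4 we turn to sparse matrices. By a theorem of George and Ng [8], the fill-in is bounded by that of the symbolic Cholesky factorization of $A^TA$. Theorem 4.4 shows that, on a binary assembly tree of height $D$, the permutation can be computed one front at a time with $\mathbb E\rho^2\le2^Dn^5$.

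Throughout, arithmetic is exact. Arithmetic operations, comparisons, and draws of uniform random numbers have unit cost. All expectations refer to the choices of the algorithm; the matrix is arbitrary and is not perturbed.

## 2. Introduction to growth factors and volume sampling

We begin with two limitations of permutations based on assignments.

**Example 2.1.** Let $H$ have ones on the diagonal, $-1/2$ everywhere below it, $1/2$ in the other positions of the last column, and zeros elsewhere. The identity is its only optimal assignment. Since $H$ is irreducible and all its nonzero off-diagonal entries have the same modulus, it is its own max-balanced Hungarian scaling. Partial pivoting makes no interchanges, yet $u_{kn}=\frac12(\frac32)^{k-1}$ for $k<n$.

Next consider the nonsingular matrix

$$\begin{bmatrix}1&1&0\\1&1&1\\0&1&1\end{bmatrix}.$$

Each of its row permutations has a zero diagonal entry or a singular principal $2\times2$ submatrix. So no row permutation is safe under all subsequent symmetric reorderings. For this reason we fix the column order first.

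For a matrix $B$ we write $B[T]$ for the submatrix with rows in $T$. Let $G\subseteq\mathbb C^n$ be a subspace of dimension $k$, with basis matrix $B\in\mathbb C^{n\times k}$. If $|T|=k$ and $B[T]$ is nonsingular, define

$$F_G(T)=\|B\,B[T]^{-1}\|_F^2 .$$

This does not depend on the basis, and we set it to zero when $k=0$.

Let $X_k$ be the span of the first $k$ columns of $A$, and let $T_k$ be the set of the first $k$ pivot rows. We measure the quality of $P$ by

$$\Psi=\sum_{k=1}^nF_{X_k}(T_k).$$

**Lemma 2.2.** *If the leading principal submatrices of $PA$ are nonsingular, then the factorization (1.1) satisfies*

$$\rho^2\le n\Psi,\qquad \|L\|_F^2\le\Psi,\qquad \|L^{-1}\|_F^2\le\Psi .$$

*Proof.* Let $B$ consist of the first $k$ columns of $A$, and put $Z=B\,B[T_k]^{-1}$, with $T_k$ listed in pivot order. Write $F_k=\|Z\|_F^2$. Since $Z[T_k]$ is the identity, every row $z_i$ with $i\notin T_k$ satisfies $1+\|z_i\|_2^2\le F_k$.

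We have $PZ=L_{:,1:k}(L_{1:k,1:k})^{-1}$. Hence column $k$ of $L$ is the last column of $PZ$. Also, row $k+1$ of $L^{-1}$ is $[-z_i,1,0,\dots,0]$, where $i$ is the next pivot row. Summing over $k$, and using $1\le F_n$ for the first row of $L^{-1}$, gives the last two bounds.

For $k<n$, an entry of the $k$th Schur complement has the form $a_{ij}-z_iA[T_k]e_j$. By the Cauchy–Schwarz inequality its modulus is at most $\sqrt{(k+1)F_k}\,\max|a_{ij}|$. ∎

**Remark 2.3 (reusing the permutation).** If $\|\Delta A\|_2\|A^{-1}\|_2\le1/(2\sqrt\Psi)$, then the same permutation applied to $A+\Delta A$ has quality at most $9\Psi$. To see this, let $A=QR$ be a QR factorization, so that $A+\Delta A=(Q+E)R$ with $\|E\|_2\le1/(2\sqrt\Psi)$. The inverse of the $k$th leading block of $PQ$ has Frobenius norm $\sqrt{F_k}$. Adding $E$ at most doubles this norm, and $\|Q+E\|_2\le3/2$.

### 2.1. Volume sampling

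The *volume sampling distribution* of $G$, also called its determinantal measure, is

$$\mu_G(T)=\frac{|\det B[T]|^2}{\det(B^*B)},\qquad |T|=k .$$

It is a probability distribution by the Cauchy–Binet formula. For $G=\{0\}$ it is concentrated on the empty set.

If $T\sim\mu_G$, then the *marginal* $\Pr(i\in T)$ is the $i$th diagonal entry of the orthogonal projector onto $G$ [13]. Consequently the marginals sum to $\dim G$, and none of them decreases when $G$ is enlarged.

### 2.2. Conditioning on revealed rows

A *state* $\sigma$ is a partition of the rows into three sets $S_1,S_0,V$. The rows in $S_1$ and $S_0$ are *revealed*, and those in $V$ are *free*. A set $T$ is *consistent* with $\sigma$ if $S_1\subseteq T$ and $T\cap S_0=\emptyset$. In the *empty state* all rows are free.

Let $\mu_G(\sigma)$ be the probability that $T\sim\mu_G$ is consistent with $\sigma$. If it is positive, we call $\sigma$ *feasible* for $G$ and denote the conditional distribution by $\mu_G^\sigma$. For any state put

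$$G_\sigma=\{x|_V:\ x\in G,\ x|_{S_1}=0\}\subseteq\mathbb C^V .$$

The following facts are standard (see [13]).

**Lemma 2.4.** (a) *If $\sigma$ is feasible for $G$ and $T\sim\mu_G^\sigma$, then $\dim G_\sigma=\dim G-|S_1|$ and $T\cap V\sim\mu_{G_\sigma}$.*

(b) *Let $X\subseteq G\subseteq X'$, and let $\sigma$ be feasible for $X$ and $X'$. Then $\sigma$ is feasible for $G$, and the marginals $p_i,g_i,p_i'$ of $\mu_X^\sigma,\mu_G^\sigma,\mu_{X'}^\sigma$ satisfy*

$$p_i\le g_i\le p_i',\qquad \sum_{i\in V}(p_i'-p_i)=\dim X'-\dim X .$$

*If $S_0=\emptyset$, then feasibility for $X$ implies feasibility for $X'$.*

*Proof.* (a) The rows of $B[S_1]$ are independent, so we can choose $B=[B_1\ B_2]$ with $B[S_1]=[I\ 0]$. For consistent $T$ we then have $|\det B[T]|=|\det B_2[T\cap V]|$. One of these minors is nonzero, so $B_2[V]$ is a basis matrix of $G_\sigma$.

(b) A state is feasible for $G$ exactly when $B[S_1]$ has full row rank and $B[S_1\cup V]$ has full column rank. The first property passes to larger subspaces. The second passes to smaller subspaces, and it is automatic if $S_0=\emptyset$. The statements about marginals follow from (a), since $X_\sigma\subseteq G_\sigma\subseteq X'_\sigma$. ∎

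Let $K$ be the orthogonal projector onto $G_\sigma$. When a free row $i$ moves to $S_1$ or to $S_0$ and the state remains feasible, the new projector is, respectively,

$$K-\frac{Ke_ie_i^*K}{K_{ii}}\qquad\text{or}\qquad K+\frac{Ke_ie_i^*K}{1-K_{ii}}, \tag{2.1}$$

with row and column $i$ deleted. So the marginals can be updated in $O(|V|^2)$ operations.

## 3. Nested volume sampling

Let $X\subseteq X'$ and $d=\dim X'-\dim X$. Given $T\sim\mu_X$, we want to add $d$ rows to $T$ and obtain a sample of $\mu_{X'}$. We will reveal the rows one at a time, recording whether each belongs to $T$, until only $d$ are free. Those will be the rows that we add. The order in which rows are revealed is what makes the distribution correct.

### 3.1. Enlarging a sample

Let $\sigma$ be feasible for $X$ and $X'$, with conditional marginals $p_i$ and $p_i'$, and put $\delta_i=p_i'-p_i\ge0$. When $\delta_i>0$, define the nonnegative weights

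$$
\begin{aligned}
\alpha_i&=\frac{p_i'(2-p_i-p_i')}{\delta_i},&\qquad \beta_i&=\frac{(1-p_i')(p_i+p_i')}{\delta_i},\\
\alpha_i'&=\frac{p_i(2-p_i-p_i')}{\delta_i},&\qquad \beta_i'&=\frac{(1-p_i)(p_i+p_i')}{\delta_i}.
\end{aligned}
$$

Direct calculation gives

$$\alpha_i-\beta_i=1,\qquad \alpha_i'-\beta_i'=-1, \tag{3.1}$$

$$w_i^1:=p_i\alpha_i=p_i'\alpha_i',\qquad w_i^0:=(1-p_i)\beta_i=(1-p_i')\beta_i', \tag{3.2}$$

$$w_i^1+w_i^0=1-\delta_i+\frac{2p_i(1-p_i')}{\delta_i}\ \ge\ 1-\delta_i . \tag{3.3}$$

**Algorithm 3.1 (reveal a row).** *Given $X\subseteq X'$, a state $\sigma$ feasible for both with $|V|>d$, and a set $T$ with $\mu_X^\sigma(T)>0$, this algorithm returns a state $\sigma^+$ with one fewer free row.*

1. If $\delta_i=0$ for some $i\in V$, select the least such $i$.
2. Otherwise give each $i\in V$ the weight $\alpha_i$ if $i\in T$ and $\beta_i$ if $i\notin T$. Select $i$ with probability proportional to its weight.
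3. Move $i$ to $S_1$ if $i\in T$, and to $S_0$ if $i\notin T$.

**Lemma 3.2.** *Suppose that $T\sim\mu_X^\sigma$ in Algorithm 3.1.*

(a) *If line 2 is used, then row $i$ moves to $S_1$ with probability $w_i^1/\Lambda$ and to $S_0$ with probability $w_i^0/\Lambda$, where*

$$\Lambda=\sum_{i\in V}(w_i^1+w_i^0)\ge|V|-d .$$

(b) *The state $\sigma^+$ is feasible for $X$ and $X'$, and conditionally on $\sigma^+$ we have $T\sim\mu_X^{\sigma^+}$.*

(c) *For every set $T'$ we have $\mathbb E\,\mu_{X'}^{\sigma^+}(T')=\mu_{X'}^\sigma(T')$.*

*Proof.* If line 1 is used, then $i$ does not depend on $T$ and $p_i=p_i'$. In this case (b) is immediate and (c) is the law of total probability.

Suppose that line 2 is used. By (3.1), the total weight is $\sum_{i\in V}\beta_i+|T\cap V|$. This is the same for every possible $T$, so it equals its mean, which is $\Lambda$ by (3.2). The bound $\Lambda\ge|V|-d>0$ follows from (3.3) and Lemma 2.4(b).

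For $i\in T$, the probability that the sample is $T$ and that row $i$ is selected is $\mu_X^\sigma(T)\alpha_i/\Lambda$. For $i\notin T$ it is $\mu_X^\sigma(T)\beta_i/\Lambda$. This proves (a) and the conditional distribution in (b). By (3.2), $w_i^1>0$ implies $p_i,p_i'>0$, and $w_i^0>0$ implies $p_i,p_i'<1$. Hence $\sigma^+$ is feasible for both subspaces.

For (c) we may assume that $\mu_{X'}^\sigma(T')>0$. By (a) and (3.2),

$$
\mathbb E\,\mu_{X'}^{\sigma^+}(T')
=\frac{\mu_{X'}^\sigma(T')}{\Lambda}\Big(\sum_{i\in V\cap T'}\frac{w_i^1}{p_i'}+\sum_{i\in V\setminus T'}\frac{w_i^0}{1-p_i'}\Big)
=\frac{\mu_{X'}^\sigma(T')}{\Lambda}\Big(\sum_{i\in V\cap T'}\alpha_i'+\sum_{i\in V\setminus T'}\beta_i'\Big).
$$

By (3.1), the last bracket equals $\sum_{i\in V}\beta_i'-|T'\cap V|$, which does not depend on $T'$. It therefore equals its mean under $\mu_{X'}^\sigma$, and by (3.2) this mean is again $\Lambda$. ∎

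**Theorem 3.3 (explicit monotone coupling).** *Let $\sigma$ be feasible for $X\subseteq X'$, and let $T\sim\mu_X^\sigma$. Apply Algorithm 3.1 until exactly $d$ rows are free, and let $T'$ be the union of $T$ and these rows. Then $T'\sim\mu_{X'}^\sigma$. Given bases of $X_\sigma$ and $X'_\sigma$, the cost is $O(r^3)$, where $r$ is the initial number of free rows.*

*Proof.* By Lemma 3.2(b), the lemma applies at every step, conditionally on the preceding states. Let $\tau$ be the final state. Then

$$\dim X_\tau+d=\dim X'_\tau\le|V|=d,$$

so $X_\tau=\{0\}$ and $X'_\tau=\mathbb C^V$. Hence $T=S_1$, and $\mu_{X'}^\tau$ is concentrated on $S_1\cup V=T'$. The distribution of $T'$ is therefore $\mathbb E\mu_{X'}^\tau$, which equals $\mu_{X'}^\sigma$ by repeated use of Lemma 3.2(c). The cost follows from (2.1). ∎

**Example 3.4.** Let $X$ be spanned by $[1,1,1]^T$, and let $X'$ be spanned by this vector and $[0,1,3]^T$. Then $\mu_{X'}$ gives the sets $\{1,2\},\{1,3\},\{2,3\}$ the probabilities $\frac1{14},\frac9{14},\frac4{14}$. In the empty state,

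$$p=\big(\tfrac13,\tfrac13,\tfrac13\big),\quad p'=\big(\tfrac{10}{14},\tfrac5{14},\tfrac{13}{14}\big),\quad \beta=\big(\tfrac{11}{14},\tfrac{261}{14},\tfrac{53}{350}\big),\quad \Lambda=\tfrac{7203}{350}.$$

The output $\{1,2\}$ is certain if the first step puts row 3 in $S_0$. It has probability $\frac1{10}$ if that step puts row 1 in $S_1$, and $\frac15$ if it puts row 2 in $S_1$. Its total probability is

$$\frac1\Lambda\Big(\frac23\cdot\frac{53}{350}+\frac13\cdot\frac{25}{14}\cdot\frac1{10}+\frac13\cdot\frac{275}{14}\cdot\frac15\Big)=\frac1{14},$$

as required. Choosing each pivot with probability proportional to its squared modulus would give $\frac1{10}$ instead.

### 3.2. Properties of intermediate subspaces

Applying Theorem 3.3 to each column costs $O(n^4)$ operations. To save work we will share revealed rows among many columns. This distorts the distributions of the subspaces between $X$ and $X'$, and we now bound the effect on $F_G$.

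Let $G$ have dimension $k\ge1$ and an orthonormal basis matrix $Q$. Let $G^l$ be the span of all columns of $Q$ except the $l$th. For $|T|=k$ define

$$N_G(T)=\|\operatorname{adj}Q[T]\|_F^2=\sum_{l=1}^k\sum_{i\in T}\mu_{G^l}(T\setminus\{i\}). \tag{3.4}$$

For a state $\sigma$ feasible for $G$, put

$$\Phi_G(\sigma)=\frac1{\mu_G(\sigma)}\sum_{T\text{ consistent with }\sigma}N_G(T).$$

We set $\Phi_G=0$ if $k=0$. By Cramer's rule, $N_G(T)=\mu_G(T)F_G(T)$ whenever $\mu_G(T)>0$. Also, each set of size $k-1$ has $n-k+1$ extensions to a set of size $k$. Thus

$$\mathbb E_{T\sim\mu_G^\sigma}F_G(T)\le\Phi_G(\sigma),\qquad \Phi_G(\text{empty state})=k(n-k+1). \tag{3.5}$$

For the empty state this is the familiar bound for volume sampling [1, 4].

**Lemma 3.5.** *Let $k\ge1$, let $\sigma$ be feasible for $G$, and let $g_i$ be the marginals of $\mu_G^\sigma$. Let $\nu_i$ be the marginals of the distribution proportional to $N_G$ on the sets consistent with $\sigma$. Then*

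$$\sum_{i\in V}(\nu_i-g_i)=0,\qquad \sum_{i\in V}\max(g_i-\nu_i,0)\le1 .$$

*Proof.* Both distributions select $k-|S_1|$ free rows, which gives the equality.

By (3.4), the second distribution is a mixture of components indexed by $l$ and by $j\notin S_0$. In such a component, $T=S\cup\{j\}$, where $S\sim\mu_{G^l}$ is conditioned on $j\notin S$ and on $S\cup\{j\}$ being consistent with $\sigma$. By convexity it suffices to prove the inequality for each component of positive weight.

Put $Y=(G^l)_\sigma$. This is a subspace of $G_\sigma$ of codimension at most one. By Lemma 2.4(a), under the chosen component $T\cap V$ is a volume sample of a subspace $Y'\subseteq\mathbb C^V$, namely

$$
Y'=\begin{cases}\{x|_V:\ x\in G^l,\ x|_{S_1\setminus\{j\}}=0\}&\text{if }j\in S_1,\\ Y+\operatorname{span}(e_j)&\text{if }j\in V.\end{cases}
$$

In both cases $Y\subseteq Y'$. Let $y_i$ and $y_i'$ be the marginals of $Y$ and $Y'$. Then $y_i\le y_i'$ and $y_i\le g_i$, so

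$$\sum_{i\in V}\max(g_i-y_i',0)\le\sum_{i\in V}(g_i-y_i)=\dim G_\sigma-\dim Y\le1 .\qquad∎$$

**Lemma 3.6.** *Let $\sigma$ be feasible for $G$, with conditional marginals $g_i$. Let $\hat\alpha_i,\hat\beta_i\ge0$, $i\in V$, be such that all the differences $\hat\alpha_i-\hat\beta_i$ lie in an interval of length $\ell$, and suppose that*

$$\Lambda=\sum_{i\in V}\big(g_i\hat\alpha_i+(1-g_i)\hat\beta_i\big)>0 .$$

*Form $\sigma^+$ by revealing one row, with row $i$ moving to $S_1$ with probability $g_i\hat\alpha_i/\Lambda$ and to $S_0$ with probability $(1-g_i)\hat\beta_i/\Lambda$. Then*

$$\mathbb E\,\Phi_G(\sigma^+)\le(1+\ell/\Lambda)\,\Phi_G(\sigma).$$

*Proof.* We may assume that $k\ge1$. Moving $i$ to $S_1$ multiplies $\Phi_G$ by $\nu_i/g_i$, and moving it to $S_0$ multiplies $\Phi_G$ by $(1-\nu_i)/(1-g_i)$. Adding nonnegative terms for the outcomes of probability zero, we obtain

$$
\frac{\mathbb E\Phi_G(\sigma^+)}{\Phi_G(\sigma)}\le\frac1\Lambda\sum_{i\in V}\big(\nu_i\hat\alpha_i+(1-\nu_i)\hat\beta_i\big)=1+\frac1\Lambda\sum_{i\in V}(\hat\alpha_i-\hat\beta_i)(\nu_i-g_i).
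$$

By Lemma 3.5, the positive and negative parts of $\nu-g$ have the same mass, which is at most one. So the last sum is at most $\ell$. ∎

**Corollary 3.7.** *If $T\sim\mu_X^\sigma$ in Algorithm 3.1 and $X\subseteq G\subseteq X'$, then*

$$\mathbb E\,\Phi_G(\sigma^+)\le\Big(1+\frac2{|V|-d}\Big)\Phi_G(\sigma).$$

*Proof.* If line 1 is used, then $g_i=p_i$ for the selected row. Apply Lemma 3.6 with $\hat\alpha_i=\hat\beta_i=1$ for that row, zero weights elsewhere, and $\ell=0$.

Otherwise, (3.2) and $p_i\le g_i\le p_i'$ give

$$g_i\alpha_i'\le w_i^1\le g_i\alpha_i,\qquad (1-g_i)\beta_i\le w_i^0\le(1-g_i)\beta_i' .$$

Hence there are $\hat\alpha_i\in[\alpha_i',\alpha_i]$ and $\hat\beta_i\in[\beta_i,\beta_i']$ with $w_i^1=g_i\hat\alpha_i$ and $w_i^0=(1-g_i)\hat\beta_i$. By (3.1), their differences lie in $[-1,1]$. The result follows from Lemmas 3.2(a) and 3.6. ∎

### 3.3. Pivoting algorithm

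We describe the algorithm for any chain $X_a\subset X_{a+1}\subset\dots\subset X_b$ in which the dimension increases by one at each step. The parameter $m$ is the number of free rows in the outermost call. It stays fixed during the recursion.

**Algorithm 3.8 (order the rows).** *Given $a<b$, a state $\sigma$ feasible for $X_a$ and $X_b$, and a set $T_a$ with $\mu_{X_a}^\sigma(T_a)>0$, the procedure* Order$(a,b,\sigma,T_a)$ *returns sets $T_{a+1},\dots,T_b$ with $T_a\subset T_{a+1}\subset\dots\subset T_b$.*

1. Set $d=b-a$.
2. While $|V|>2\sqrt{md}$, update $\sigma$ by Algorithm 3.1 with $X=X_a$, $X'=X_b$, and $T=T_a$.
3. If $d=1$, compute $T_b$ from $\sigma$ and $T_a$ as in Theorem 3.3, and return.
4. Set $c=\lfloor(a+b)/2\rfloor$.
5. Call Order$(a,c,\sigma,T_a)$, and then Order$(c,b,\sigma,T_c)$.

Each call in line 5 receives its own copy of the state reached in line 2 and uses fresh random numbers. In particular, rows revealed inside the first call are free again in the second.

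**Theorem 3.9.** (a) *Suppose that $\sigma$ has $m$ free rows and that $T_a\sim\mu_{X_a}^\sigma$. Then Algorithm 3.8 returns $T_b\sim\mu_{X_b}^\sigma$, and for $a\le k\le b$,*

$$\mu_{X_k}(T_k)>0,\qquad \mathbb E\,F_{X_k}(T_k)\le m\,\Phi_{X_k}(\sigma).$$

*Given a basis of $(X_b)_\sigma$ whose leading vectors span each $(X_k)_\sigma$, the cost is $O(m^3)$.*

(b) *For every nonsingular $A\in\mathbb C^{n\times n}$, one can compute in $O(n^3)$ operations a random row permutation for which (1.1) exists and*

$$\mathbb E\Psi\le n^4,\qquad \mathbb E\rho^2\le n^5 .$$

*A row permutation with $\rho\le\sqrt2\,n^{5/2}$ and $\|L\|_F\le\sqrt2\,n^2$ can be found in $O(n^3)$ expected operations.*

*Proof.* Consider an iteration of line 2 with $|V|=s$. Then $2\sqrt m<s\le m$ and $d<s^2/(4m)<s$. So Algorithm 3.1 is applicable, and

$$\frac1{s-d}\le\frac{4m}{s(4m-s)}=\frac1s+\frac1{4m-s}\le\frac1s+\frac1{3m}. \tag{3.6}$$

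For $r\le m$ define the product over integers

$$\Gamma(r)=\prod_{2\sqrt m<s\le r}\Big(1+\frac2s+\frac2{3m}\Big).$$

We claim that every call entered with $r$ free rows and $T_a\sim\mu_{X_a}^\sigma$ satisfies

$$T_b\sim\mu_{X_b}^\sigma,\qquad \mu_{X_k}(T_k)>0,\qquad \mathbb EF_{X_k}(T_k)\le\Gamma(r)\Phi_{X_k}(\sigma)\quad(a\le k\le b). \tag{3.7}$$

We use induction on $d$. Let $\tau$ be the state after line 2. Its number $r'$ of free rows is not random. By Lemma 3.2, conditionally on $\tau$ we have $T_a\sim\mu_{X_a}^\tau$. By Lemma 3.2(c), Corollary 3.7, and (3.6),

$$\mathbb E\mu_{X_b}^\tau=\mu_{X_b}^\sigma,\qquad \mathbb E\Phi_{X_k}(\tau)\le\frac{\Gamma(r)}{\Gamma(r')}\Phi_{X_k}(\sigma). \tag{3.8}$$

Now condition on $\tau$. If $d=1$, then Theorem 3.3 and (3.5) give (3.7) with $\tau,r'$ in place of $\sigma,r$. If $d>1$, then the first recursive call returns $T_c\sim\mu_{X_c}^\tau$. This is exactly the hypothesis needed for the second call, so induction again gives (3.7) with $\tau,r'$. Averaging over $\tau$ and using (3.8) proves the claim.

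For $m\le4$ the product $\Gamma(m)$ is empty. For $m\ge5$, telescoping gives

$$\Gamma(m)\le e^{2/3}\prod_{2\sqrt m<s\le m}\frac{s+2}s\le e^{2/3}\,\frac{(m+1)(m+2)}{4m}\le m .$$

For the cost, we maintain a basis matrix adapted to the conditioned chain. When row $i$ moves to $S_0$, we delete that row. When it moves to $S_1$, we use the first column with a nonzero in row $i$ to clear the rest of the row, and then delete that column and the row. Together with (2.1), this shows that a call entered with $r$ free rows costs $O(r^3)$, excluding its recursive calls.

There are at most $2^j$ calls at depth $j\ge1$. Their parents have $d\le4m2^{-j}$, so each is entered with at most $4m2^{-j/2}$ free rows. The total cost is

$$O\Big(\sum_{j\ge0}2^j\,m^32^{-3j/2}\Big)=O(m^3).$$

This proves (a).

For (b), apply (a) to the spans $X_0\subset\dots\subset X_n$ of the leading columns of $A$, with the empty state and $T_0=\emptyset$. The $k$th pivot row is the element of $T_k\setminus T_{k-1}$. By (3.5),

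$$\mathbb E\Psi\le n\sum_{k=1}^nk(n-k+1)=\frac{n^2(n+1)(n+2)}6\le n^4 .$$

Lemma 2.2 gives the bound on $\mathbb E\rho^2$. By Markov's inequality, $\Psi\le2n^4$ with probability at least $1/2$, and in that event the stated bounds on $\rho$ and $L$ hold. We can check those bounds by carrying out the elimination, and repeat if they fail. ∎

If the columns become available only one at a time, Theorem 3.3 can be used directly.

**Corollary 3.10.** *For every nonsingular $A\in\mathbb C^{n\times n}$ fixed in advance, there is a randomized rule that chooses the $k$th pivot row using only the first $k$ columns, costs $O(n^4)$ operations in total, and satisfies $T_k\sim\mu_{X_k}$ for all $k$. For this rule, $\mathbb E\Psi\le n^3$ and $\mathbb E\rho^2\le n^4$.*

*Proof.* For each $k$, apply Theorem 3.3 to $X_{k-1}\subset X_k$, starting from the empty state. Then use (3.5) and Lemma 2.2. ∎

**Remark 3.11 (rational data).** For rational $A$, the projectors for any state can be recomputed from $A$ by exact linear algebra in polynomial time, and all selection probabilities are rational. Both rules therefore also have polynomial expected bit complexity.

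## 4. Sparse matrices

We first recall why row permutations cause only limited fill-in. We then show how to exploit sparsity when choosing the permutation.

### 4.1. Assembly trees and fill-in

An *assembly tree* for a nonsingular matrix $A$ is a rooted tree together with a partition of the columns into sets $J_v$, one for each node $v$, with two properties:

- The nonzeros of each row lie in columns belonging to a single path to the root.
- The columns of each node precede those of its proper ancestors.

We assign each row to the lowest node in whose columns it has a nonzero. Let $R_v$ and $C_v$ be the rows and columns of the subtree rooted at $v$. The columns in $C_v$ vanish outside $R_v$. Let $\partial_v$ be the set of columns outside $C_v$ that have a nonzero in $R_v$. The *front size* of $v$ is

$$f_v=|J_v|+|\partial_v| .$$

Since the rows of $A$ are independent, $|R_v|\le|C_v|+|\partial_v|$, and hence

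$$|R_v|-|C_v\setminus J_v|\le f_v . \tag{4.1}$$

The next lemma restates the bound of George and Ng [8] in this notation.

**Lemma 4.1.** *Let $P$ be any row permutation for which (1.1) exists. For $j\in J_v$, column $j$ of $L$ and row $j$ of $U$ each have at most $f_v$ nonzeros. The elimination takes $O(\sum_v|J_v|f_v^2)$ arithmetic operations.*

*Proof.* We claim that, until a column of a proper ancestor of $v$ is eliminated, the columns $C_v$ vanish outside $R_v$ and the rows $R_v$ vanish outside $C_v\cup\partial_v$. By induction, eliminating a column of $J_w$ combines only rows of $R_w$. If $w$ is in the subtree of $v$, these rows belong to $R_v$. If the two subtrees are disjoint, they lie outside $R_v$ and vanish on $C_v$. In both cases the claim is preserved.

Thus the pivot row for $j\in J_v$ has its remaining nonzeros in $J_v\cup\partial_v$. The multipliers belong to rows of $R_v$ that have not yet been used as pivots, and by (4.1) there are at most $f_v$ such rows. ∎

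Every column order has an assembly tree with one column per node, namely the elimination tree of $A^TA$. Its front sizes are the row counts of the upper triangular symbolic Cholesky factor of $A^TA$. This gives the following consequence of Theorem 3.9.

**Corollary 4.2.** *For every nonsingular $A$ and every column order, one can find in $O(n^3)$ expected operations a factorization (1.1) with $\rho\le\sqrt2\,n^{5/2}$ and $\|L\|_F\le\sqrt2\,n^2$, in which neither $L$ nor $U$ has more nonzeros than the symbolic Cholesky factor of $A^TA$.*

### 4.2. Multifrontal algorithm

The obstacle to a sparse implementation is that earlier pivot rows remain free and take part in later choices. We keep their number small by permanently revealing a random half of them at each level of the tree.

The height of a node is the number of edges on a longest path from it down to a leaf.

**Algorithm 4.3 (multifrontal row ordering).** *Given a nonsingular $A$ and an assembly tree of height $D$, this algorithm assigns a pivot row to every column.*

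1. Set $T=\emptyset$ and $S_1=\emptyset$.
2. For $t=0,\dots,D$, carry out lines 3 and 4.
3. For each node $v$ of height $t$, run Algorithm 3.8 on the rows $R_v$. The chain starts with the span of the columns $C_v\setminus J_v$ and adds the columns of $J_v$ in order. The initial sample is $T\cap R_v$. The rows of $S_1\cap R_v$ are revealed as members of the sample, and all other rows of $R_v$ are free. Add the new pivot rows to $T$.
4. Add each row of $T\setminus S_1$ to $S_1$ independently with probability $1/2$.

As before, rows revealed inside Algorithm 3.8 are free again when it returns. The call is omitted if $J_v$ is empty.

**Theorem 4.4.** *Let $A\in\mathbb C^{n\times n}$ be nonsingular, with a given assembly tree of height $D$ in which every node has at most two children. Algorithm 4.3 returns a row permutation for which (1.1) exists and*

$$\mathbb E\Psi\le2^Dn^4,\qquad \mathbb E\rho^2\le2^Dn^5 .$$

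*It can be implemented in $O(\sum_v(1+f_v)^3)$ expected operations. The factors $L$ and $U$ each have at most $\sum_v|J_v|f_v$ nonzeros.*

*Proof. Distribution.* Let $X$ be the span of the columns processed so far. Let $\sigma$ be the state with the current set $S_1$ and with $S_0=\emptyset$. We claim that after each execution of line 3 or line 4, conditionally on the history of $S_1$,

$$T\sim\mu_X^\sigma . \tag{4.2}$$

Disjoint subtrees use disjoint rows, so the distribution in (4.2) is a product over the maximal processed subtrees. By Lemma 2.4(b), the state is feasible for every chain in line 3. Theorem 3.9(a) therefore shows that line 3 preserves (4.2).

For line 4, note that $h=|T\setminus S_1|$ is determined by the history of $S_1$. The line is equivalent to drawing $h'\sim\operatorname{Bin}(h,1/2)$ and then revealing uniformly chosen rows of $T\setminus S_1$, one at a time, until $h'$ remain. When $s$ such rows remain, each is selected with probability $1/s$, whatever $T$ is. Hence (4.2) is preserved, and row $i$ is revealed with probability $p_i/s$, where $p_i$ is its current marginal.

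*Growth.* Fix a node $v$. Let $G\subseteq\mathbb C^{R_v}$ be a member of its chain, and let $T_G$ be the corresponding set of pivot rows. The algorithm within the subtree of $v$ does not depend on the rest of the tree, so we apply the preceding discussion to that subtree alone.

Before $v$ is processed we have $X\subseteq G$, and so $p_i\le g_i$. A single revealing step of line 4 is then covered by Lemma 3.6, with

$$\hat\alpha_i=p_i/g_i\in[0,1],\qquad \hat\beta_i=0,\qquad \Lambda=s,$$

where $\hat\alpha_i=0$ if $g_i=0$. It multiplies the expected value of $\Phi_G$ by at most $1+1/s$. A whole execution of line 4 therefore multiplies it by at most

$$\mathbb E\prod_{s=h'+1}^h\Big(1+\frac1s\Big)=\mathbb E\,\frac{h+1}{h'+1}=2^{-h}\sum_{j=0}^h\binom{h+1}{j+1}\le2 .$$

Line 3 leaves $\sigma$ unchanged, and line 4 is executed at most $D$ times before $v$ is processed. By (3.5) and Theorem 3.9(a), we have $\mu_G(T_G)>0$ and

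$$\mathbb EF_G(T_G)\le n\cdot2^D\cdot n\dim G . \tag{4.3}$$

Now fix $k$, and consider the nodes that contain one of the first $k$ columns and have no proper ancestor with this property. The space $X_k$ is a direct sum of members $G$ of the chains at these nodes, supported on disjoint sets of rows. Moreover, $T_k$ is the union of the sets $T_G$. So the $k$th leading block of $PA$ is nonsingular, and $F_{X_k}(T_k)$ is the sum of the values $F_G(T_G)$. By (4.3), its mean is at most $2^Dn^2k$. Summing over $k$ and applying Lemma 2.2 gives the growth bounds. The bound on the nonzeros is Lemma 4.1.

*Cost.* Let $s_v$ be the number of free rows of $R_v$ when $v$ is processed. We store a basis of

$$\mathcal R_v=\big\{\big(x|_{R_v\setminus S_1},\ y|_{J_v\cup\partial_v}\big):\ y\in\mathbb C^n,\ x=A[R_v]y,\ x|_{R_v\cap S_1}=0\big\},$$

a subspace with $s_v+f_v$ coordinates. It is formed from the subspaces of the children as follows. For each child $c$, impose $x_i=0$ for the rows added to $S_1$ since $c$ was processed, and drop those coordinates and $y|_{J_c}$. The children share only variables in $J_v\cup\partial_v$, so we then require their common variables to agree. Variables of $J_v\cup\partial_v$ that occur in neither child are unconstrained. Finally, append the rows assigned to $v$, which depend only on $y|_{J_v\cup\partial_v}$.

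To obtain a basis adapted to the conditioned chain at $v$, impose $y|_{\partial_v}=0$, reduce to column echelon form with respect to the coordinates $y|_{J_v}$, and keep the $x$ part. These are a bounded number of dense matrix computations per node. Including Algorithm 3.8, their total cost is $O(\sum_v(1+s_v+f_v)^3)$. Line 4 uses at most two coin tosses per row on average.

It remains to bound $s_v$. Let $b_c$ be the number of free pivot rows of $R_c$ just after the execution of line 4 that follows the processing of $c$. By (4.1),

$$s_v\le f_v+\sum_{c\text{ child of }v}b_c .$$

Given the past, $b_c$ is binomial with at most $s_c$ trials and success probability $1/2$. The third moment of $\operatorname{Bin}(s,1/2)$ is $s^2(s+3)/8\le((s+1)/2)^3$. Writing $\theta_v=(\mathbb Es_v^3)^{1/3}$, we obtain from Minkowski's inequality

$$\theta_v\le1+f_v+\frac12\sum_{c\text{ child of }v}\theta_c .$$

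Since there are at most two children, $(\frac12\sum_c\theta_c)^3\le\frac12\sum_c\theta_c^3$. A second use of Minkowski's inequality gives

$$\Big(\sum_v\theta_v^3\Big)^{1/3}\le\Big(\sum_v(1+f_v)^3\Big)^{1/3}+2^{-1/3}\Big(\sum_v\theta_v^3\Big)^{1/3}.$$

Hence $\sum_v\mathbb Es_v^3=O(\sum_v(1+f_v)^3)$, as required. ∎

The factor $2^D$ is polynomial in $n$ when $D=O(\log n)$. This is the case for nested dissection [7], which we use with wide separators as in [2].

**Corollary 4.5.** *Let $A$ be nonsingular, with rows and columns indexed by the $n$ points of a square grid. Suppose that $a_{ij}=0$ whenever the distance between points $i$ and $j$ exceeds a fixed integer $r\ge1$. With the columns in nested dissection order, one can compute in $O(n^{3/2})$ expected operations a factorization (1.1) that has $O(n\log n)$ nonzeros and satisfies*

$$\rho\le\sqrt2\,n^3,\qquad \|L\|_F\le\sqrt2\,n^{5/2}.$$

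*On a cubic grid the same bounds hold with $O(n^2)$ expected operations and $O(n^{4/3})$ nonzeros.*

*Proof.* Recursively bisect each box across its longest side by a slab of $2r$ grid layers, stopping at boxes of bounded size. No row has nonzeros on both sides of a slab. The slabs and final boxes therefore form a binary assembly tree, and its height is at most $\log_2n$.

At depth $j$ there are at most $2^j$ nodes. Their front sizes are $O((n2^{-j})^{1/2})$ in two dimensions and $O((n2^{-j})^{2/3})$ in three. Summing the bounds of Theorem 4.4 and Lemma 4.1 gives the stated costs and fill-in, with $\mathbb E\Psi\le n^5$. Checking the factors and repeating, as in Theorem 3.9(b), completes the proof. ∎

No symmetry, definiteness, diagonal dominance, or bound on the condition number is assumed in this corollary.

## 5. Conclusion

Hungarian scaling is used in the hope that a row permutation chosen in advance can replace pivoting. We have shown that, once the column order is fixed, a row permutation with polynomial growth and polynomially bounded multipliers can always be computed efficiently. Theorem 3.9 finds one in $O(n^3)$ expected operations. Theorem 4.4 finds one at the cost of dense computations on the fronts, provided that the assembly tree is binary and has logarithmic height. Both results rest on the exact coupling of Theorem 3.3. They apply equally after a Hungarian or max-balanced scaling, with growth then measured relative to the scaled matrix.

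The results have some limits. The fill-in bound refers to $A^TA$, so it is uninformative when $A$ has a dense row. The selection of the permutation has been analyzed only in exact arithmetic, although Remark 2.3 shows that the permutation obtained tolerates small changes to the matrix. We have not implemented the algorithms, and we expect their constants to be considerably larger than those of partial pivoting. Finally, we do not know whether a row permutation with polynomial growth can be found in deterministic polynomial time.

## References

[1] H. Avron and C. Boutsidis, *Faster subset selection for matrices and applications*, SIAM J. Matrix Anal. Appl., 34 (2013), pp. 1464–1499.

[2] I. Brainman and S. Toledo, *Nested-dissection orderings for sparse LU with partial pivoting*, SIAM J. Matrix Anal. Appl., 23 (2002), pp. 998–1012.

[3] A. Cortinovis and D. Kressner, *Adaptive randomized pivoting for column subset selection, DEIM, and low-rank approximation*, arXiv:2412.13992, 2024.

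[4] M. Dereziński and M. K. Warmuth, *Reverse iterative volume sampling for linear regression*, J. Mach. Learn. Res., 19 (2018), pp. 1–39.

[5] I. S. Duff and J. Koster, *On algorithms for permuting large entries to the diagonal of a sparse matrix*, SIAM J. Matrix Anal. Appl., 22 (2001), pp. 973–996.

[6] T. Feder and M. Mihail, *Balanced matroids*, in Proceedings of the 24th ACM Symposium on Theory of Computing, 1992, pp. 26–38.

[7] A. George, *Nested dissection of a regular finite element mesh*, SIAM J. Numer. Anal., 10 (1973), pp. 345–363.

[8] A. George and E. Ng, *An implementation of Gaussian elimination with partial pivoting for sparse systems*, SIAM J. Sci. Statist. Comput., 6 (1985), pp. 390–409.

[9] N. J. Higham, *Accuracy and Stability of Numerical Algorithms*, 2nd ed., SIAM, Philadelphia, 2002.

[10] N. J. Higham and D. J. Higham, *Large growth factors in Gaussian elimination with pivoting*, SIAM J. Matrix Anal. Appl., 10 (1989), pp. 155–164.

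[11] J. Hook, J. Pestana, F. Tisseur, and J. Hogg, *Max-balanced Hungarian scalings*, SIAM J. Matrix Anal. Appl., 40 (2019), pp. 320–346.

[12] X. S. Li and J. W. Demmel, *SuperLU_DIST: A scalable distributed-memory sparse direct solver for unsymmetric linear systems*, ACM Trans. Math. Software, 29 (2003), pp. 110–140.

[13] R. Lyons, *Determinantal probability measures*, Publ. Math. Inst. Hautes Études Sci., 98 (2003), pp. 167–212.

[14] M. Olschowka and A. Neumaier, *A new pivoting strategy for Gaussian elimination*, Linear Algebra Appl., 240 (1996), pp. 131–151.

[15] R. Shah and J. Urschel, *Entry growth in Gaussian elimination*, arXiv:2608.19189, 2026.

[16] V. Strassen, *The existence of probability measures with given marginals*, Ann. Math. Statist., 36 (1965), pp. 423–439.

[17] J. H. Wilkinson, *Error analysis of direct methods of matrix inversion*, J. Assoc. Comput. Mach., 8 (1961), pp. 281–330.
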